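# On the universality of weighted optimization-based robust estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a parameter matrix from $N$ samples of $n$ fixed, uncorrupted regressors, when the outputs carry dense noise and adversarial outliers. The sum-of-norms estimator corrects a given number of outliers exactly when a concentration ratio of the regressors is below $1/2$. Stable estimation by unrestricted means only requires a ratio below $1$. We show that weighting the samples bridges this gap, at a price which depends on neither $n$ nor $N$.

For the sum of Euclidean norms, if any estimator has output-error gain $G$ against a fraction $\beta$ of outliers, then a weighted sum-of-norms estimator has gain $3G$ against a fraction $(\beta/5)^{6G}$. If the ratio on sets of $2\beta N$ samples is at most a fixed $c<2^{-1/r}$, with $r$ an integer, then a fraction of order $\beta^r$ is corrected. Single-output examples show that no separable convex loss improves the thresholds $2^{-1/r}$, or the linear growth of the exponent in $G$.

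The weights depend only on the regressors, but we do not know how to compute them in polynomial time. A polynomial-time variant certifies a number of outliers of order $N/n^{1/p}$, for any $p\in(1,2)$ such that the $p$-stable law has a concentration ratio larger than $c$. This exponent is sharp for the certificate used.

## I. Introduction

Identification from data containing gross errors is often carried out by minimizing a convex loss, typically a sum of norms of the residuals. Such losses are chosen because they can be minimized efficiently, unlike criteria that search over all possible locations of the faulty samples.

One would like to know what is lost by this choice. For Gaussian regressors, little is lost. In identification, however, the regressors are produced by a plant and need not resemble a Gaussian sample. This paper compares convex estimators with all other estimators on an arbitrary regressor matrix.

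## II. The robust regression problem

The data obey
$$Y=A^oX+E+F. \tag{1}$$
Here $X\in\mathbb R^{n\times N}$ is known and has rank $n$, $A^o\in\mathbb R^{m\times n}$ is unknown, and $E$ is a dense noise. The nonzero columns of $F$ are the outliers. Their positions and values are arbitrary.

Fix a norm $\|\cdot\|$ on $\mathbb R^m$. For a matrix $B$ with columns $b_t$, put $\varphi(B)=\sum_t\|b_t\|$. These are the column-wise summable norms of Bako [1], who studies the estimator
$$\Psi(Y,X)=\arg\min_A\varphi(Y-AX).$$
For $m=1$ this is the least absolute deviation (LAD) estimator.

A general estimator is any map assigning a nonempty set of matrices to the data. It *corrects $k$ outliers* if it returns $\{A^o\}$ whenever $E=0$ and there are at most $k$ outliers. It has *gain $G$ against $k$ outliers* if, for all $A^o$, all $E$ and all $F$ with at most $k$ nonzero columns, each returned $\hat A$ satisfies
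$$\varphi\big((\hat A-A^o)X\big)\le G\,\varphi(E). \tag{2}$$
Dividing (2) by $\inf_{\Lambda\neq0}\varphi(\Lambda X)/\|\Lambda\|_q$ gives a parametric error bound of the kind considered in [1].

**Problem.** Define the concentration ratio
$$\rho_k(X)=\max_{|I|\le k}\ \max_{\Lambda\ne0}\frac{\varphi(\Lambda X_I)}{\varphi(\Lambda X)}. \tag{3}$$
By [1, Theorem 1], $\Psi$ corrects $k$ outliers if and only if $\rho_k(X)<1/2$. Some estimator has a finite gain against $k$ outliers as soon as $\rho_{2k}(X)<1$ (Proposition 1 below).

These conditions can be far apart. For $X=[N-1,\ 1,\ \dots,\ 1]$ we have $\rho_1=1/2$ and $\rho_{N/2}\le3/4$. One outlier then defeats $\Psi$, although gain $8$ is achievable against $N/4$ outliers. In this example it is enough to rescale the first sample, as suggested in [1, Remark 1]. We ask whether some rescaling always works, and how many outliers it can handle.

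**Relevant prior works.** The breakdown of LAD for fixed regressors is characterized in [2]–[4]. The role of the condition $\rho_{2k}<1$ is known from compressed sensing [5]. For Gaussian regressors, LAD tolerates a fraction of about $0.239$ of outliers [6], [7].

Weights have been used to increase the breakdown point of LAD [8]. Filtering the regressors before applying LAD is analyzed in [9], for independent samples under moment conditions. A related extraction of a well-behaved subset appears in [10]. If stability is assumed in the Euclidean norm of the whole record, unweighted LAD already succeeds by the Cauchy–Schwarz inequality; see [11]. The example above shows that this fails for summable norms. We know of no earlier comparison between the best weighted estimator and the best unrestricted one in the sense of (2).

Our tools come from the geometry of Banach spaces. Rosenthal [12] proved that a reflexive subspace of $L_1$ lies in some $L_p$, $p>1$, after a change of density; see also [13], [14]. For one output, the qualitative form of our positive result, with an unspecified fraction, can be derived from that theory. Lemma 1 uses the submultiplicativity of type constants [15], and Lemma 4 uses the concentration of stable sums in the manner of [16]. What we add is the application to estimation, the exact thresholds and exponents, and the matching examples.

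Computing ratios such as (3) is NP-hard in general [17]. This motivates the computable bounds of [1] and [18].

**Contributions.**

- We prove a power law (Theorem 1). A ratio $c$ on a fraction $2\beta$ of the samples becomes, after weighting, a ratio close to $c^r$ on a fraction of order $\beta^r$. The constants depend on the output norm only through its type 2 constant.
- We deduce that weighted estimators are universal (Corollary 1). They match the gain of any estimator up to a factor $3$, against a smaller fraction of outliers which is independent of $n$ and $N$.
- We show that the threshold $1/2$ of [1] is the first of a sequence $2^{-1/r}$. For one output and $2^{-1/(r-1)}<c<2^{-1/r}$, the fraction that separable convex losses can guarantee is of exact order $\beta^r$ as $\beta\to0$ (Corollary 2 and Theorem 2).
- We give a polynomial-time procedure which certifies a number of outliers of order $N/n^{1/p}$, with $p>1$ depending on $\beta$ and $c$ (Theorem 3).

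**Outline.** Section III introduces the weighted estimators. Section IV proves the power law and its optimality. Section V treats the computable case, and Section VI concludes.

**Notations.** We write $\mathbb I=\{1,\dots,N\}$, $I^c=\mathbb I\setminus I$, and $B_I$ for the columns of $B$ indexed by $I$. The symbols $\sigma_i$ denote independent uniform signs. The type 2 constant $\tau\ge1$ of the output norm is the least number such that
$$\mathbb E\Big\|\sum_i\sigma_ib_i\Big\|^2\le\tau^2\sum_i\|b_i\|^2$$
for all finite families. One has $\tau=1$ for the Euclidean norm, and $\tau\le\sqrt m$ for every norm by John's theorem [22]. We will use several times the inequality $\mathbb E\|\sum_i\sigma_ib_i\|\ge\max_i\|b_i\|$, which follows from Jensen's inequality.

## III. A class of weighted robust estimators

For $w\in\mathbb R_{\ge0}^N$ and $W=\operatorname{diag}(w)$, define
$$\Psi_w(Y,X)=\Psi(YW,XW)=\arg\min_A\sum_tw_t\|y_t-Ax_t\|.$$
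The weights are chosen from $X$ alone. Our standing hypothesis is that
$$d=\beta N\text{ is a positive integer and }\rho_{2d}(X)\le c<1. \tag{4}$$
We use weights in the polytope
$$\mathcal W=\Big\{w\in[0,1]^N:\ \sum_t(1-w_t)\le d\Big\}.$$

Let $V=\Lambda X$. For $w\in\mathcal W$, the sum $\sum_t(1-w_t)\|v_t\|$ is at most the sum of the $d$ largest column norms. Hence (4) gives
$$\varphi(VW)\ge(1-c)\varphi(V), \tag{5}$$
and in particular $XW$ has rank $n$. Applying (4) to $I\cup R^c$ also gives
$$\varphi(V_I)\le c\,\varphi(V_R)\qquad\text{if } I\subset R,\ |I|\le d,\ |R^c|\le d. \tag{6}$$

The next proposition collects known arguments from [5] and [1].

**Proposition 1.**

1. *If some estimator has gain $G$ against $d$ outliers, then $\rho_{2d}(X)\le1-1/G$.*
2. *Under (4), some estimator has gain $2/(1-c)$ against $d$ outliers.*
3. *Under (4), if $w\in\mathcal W$ and $\rho_k(XW)\le h<1/2$, then $\Psi_w$ has gain $2/[(1-c)(1-2h)]$ against $k$ outliers.*

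*Proof.* 1) Let $V=\Lambda X$ and $|I|\le2d$. Split $I$ into sets $I_1,I_2$ of size at most $d$. Let $Y$ equal $V$ on $I_1$, zero on $I_2$, and $V/2$ elsewhere. Both $A^o=0$ and $A^o=\Lambda$ explain $Y$ with at most $d$ outliers and $\varphi(E)=\varphi(V_{I^c})/2$. The triangle inequality gives $\varphi(V)\le G\varphi(V_{I^c})$.

2) Minimize $\varphi((Y-AX)_{I^c})$ over $A$ and $|I|\le d$. Let $(\hat A,\hat I)$ be a minimizer, $S$ the support of $F$, and $V=(\hat A-A^o)X$. Then
$$(1-c)\varphi(V)\le\varphi(V_{(S\cup\hat I)^c})\le2\varphi(E).$$

3) Let $\hat A\in\Psi_w(Y,X)$ and $U=(\hat A-A^o)XW$. Comparing the costs of $\hat A$ and $A^o$ gives $\varphi(U_{S^c})-\varphi(U_S)\le2\varphi(E)$. The left side is at least $(1-2h)\varphi(U)$. Now apply (5). ∎

## IV. Properties of the weighted estimators

### A. A power law for the concentration ratio

For $\varepsilon\in(0,1)$, put
$$L=\Big\lceil\frac{\tau^2}{\varepsilon^2\beta}\Big\rceil,\qquad\lambda=c+\varepsilon(1-c). \tag{7}$$
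Under (4), a share $1-c$ of every matrix $\Lambda X$ is spread over many samples. This share almost cancels in a random sum of $L$ such matrices, and the cancellation can be repeated.

**Lemma 1 (Cancellation).** *Let $\mathcal V$ be a linear space of matrices with at most $N$ columns. Assume that $\varphi(V_I)\le c\varphi(V)$ for all $V\in\mathcal V$ and $|I|\le d$. If $J=L^j$ with $j\ge0$, then for all $V^1,\dots,V^J\in\mathcal V$,*
$$\mathbb E\,\varphi\Big(\sum_{i=1}^J\sigma_iV^i\Big)^2\le\lambda^{2j}J\sum_{i=1}^J\varphi(V^i)^2. \tag{8}$$

*Proof.* Take $V\ne0$ in $\mathcal V$ and let $s$ be its $d$th largest column norm. Since $c<1$, we have $s>0$. Let $\tilde Z$ be obtained by shrinking to norm $s$ every column of $V$ whose norm exceeds $s$. Then $\varphi(\tilde Z)\ge ds$ and $\varphi(\tilde Z)\ge(1-c)\varphi(V)$. Moreover,
$$\sum_t\|\tilde z_t\|^2\le s\,\varphi(\tilde Z)\le\varphi(\tilde Z)^2/d.$$
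Multiply $\tilde Z$ by a factor in $(0,1]$ to obtain $Z$ with $\varphi(Z)=(1-c)\varphi(V)$. Each $z_t$ lies on the segment $[0,v_t]$, so
$$\varphi(V-Z)=c\,\varphi(V),\qquad\sum_t\|z_t\|^2\le(1-c)^2\varphi(V)^2/d.$$

Decompose $V^1,\dots,V^L$ in this way, taking $Z^i=0$ if $V^i=0$. Put $D^2=\sum_i\varphi(V^i)^2$. For all signs,
$$\varphi\Big(\sum_i\sigma_i(V^i-Z^i)\Big)\le c\sqrt L\,D.$$
By the Cauchy–Schwarz inequality and the definition of $\tau$,
$$\mathbb E\,\varphi\Big(\sum_i\sigma_iZ^i\Big)^2\le N\tau^2\sum_{i,t}\|z^i_t\|^2\le\frac{\tau^2}{\beta}(1-c)^2D^2\le\varepsilon^2(1-c)^2LD^2.$$
Minkowski's inequality gives (8) for $j=1$.

For larger $j$, split the sum into $L$ blocks of $L^{j-1}$ terms. Multiplying each block by a new independent sign does not change the distribution. Apply the case $j=1$ conditionally on the block sums, which lie in $\mathcal V$. Then apply the induction hypothesis to each block. The case $j=0$ is trivial. ∎

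**Theorem 1 (Power law).** *Assume (4). Let $\varepsilon\in(0,1)$, and let $r,k$ be positive integers with*
$$k\le\varepsilon(1-c)\,d\,L^{-(r-1)}. \tag{9}$$
*Then there exists $w\in\mathcal W$ such that*
$$\rho_k(XW)\le\frac{\lambda^r}{1-\varepsilon}.$$

*Proof.* Put $h=\lambda^r/(1-\varepsilon)$ and $J=L^{r-1}$. Suppose that no such $w$ exists.

*Step 1: one random violation for all weights.* To each $V=\Lambda X$ with $\varphi(V)=1$ and each $S$ with $|S|\le k$, associate the vector
$$\big(\|v_t\|(\mathbf 1_S(t)-h)\big)_{t\in\mathbb I}.$$
These vectors form a compact set, and each $w\in\mathcal W$ has a positive inner product with one of them. By the minimax theorem, a single convex combination of them has a positive inner product with every $w\in\mathcal W$. Thus there is a random pair $(V,S)$, taking finitely many values, such that
$$\mathbb E\sum_{t\in S}w_t\|v_t\|>h\,\mathbb E\sum_tw_t\|v_t\|\qquad\text{for all }w\in\mathcal W. \tag{10}$$

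*Step 2: removal of the frequently hit samples.* Let $R=\{t:\Pr(t\in S)\le k/d\}$. Since $\sum_t\Pr(t\in S)\le k$, we have $|R^c|\le d$. Therefore $\mathbf 1_R\in\mathcal W$, and (10) gives
$$\mathbb E\varphi(V_{S\cap R})>h\,\mathbb E\varphi(V_R).$$
Change the probability measure by the density $\varphi(V_R)/\mathbb E\varphi(V_R)$. By (5), this density is positive and at most $1/(1-c)$. Put $U=V_R/\varphi(V_R)$ and $S'=S\cap R$. Under the new measure, (9) gives
$$\varphi(U)=1,\qquad\mathbb E\varphi(U_{S'})>h,\qquad\Pr(t\in S')\le\frac{k}{(1-c)d}\le\frac\varepsilon J. \tag{11}$$

*Step 3: superposition.* Take independent copies $(U^i,S^i)$, $i=1,\dots,J$, of $(U,S')$. Put
$$\Sigma=\sum_i\sigma_iU^i,\qquad I=\bigcup_iS^i.$$
Then $|I|\le Jk\le d$. By (6), Lemma 1 applies to the space $\{\Lambda X_R\}$, and
$$\mathbb E\varphi(\Sigma_I)\le c\,\mathbb E\varphi(\Sigma)\le c\lambda^{r-1}J\le\lambda^rJ. \tag{12}$$

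For a lower bound, assign each $t\in I$ to the first set $S^i$ that contains it. Averaged over the signs, the norm of column $t$ of $\Sigma$ is at least $\|u^i_t\|$. Independence and (11) then give
$$\mathbb E\varphi(\Sigma_I)\ge\sum_{i=1}^J\sum_{t\in R}\mathbb E\big[\|u^i_t\|\mathbf 1_{S^i}(t)\big]\Pr\Big(t\notin\bigcup_{l<i}S^l\Big)>J(1-\varepsilon)h=\lambda^rJ.$$
This contradicts (12). ∎

### B. Comparison with arbitrary estimators

**Corollary 1 (Universality).** *Let $d=\beta N$ be a positive integer, and suppose that some estimator has gain $G$ against $d$ outliers. Then there exists $w\in\mathcal W$ such that $\Psi_w$ has gain $3G$ against*
$$\Big\lfloor\Big(\frac{\beta}{5\tau^2}\Big)^{6G}N\Big\rfloor$$
*outliers.*

*Proof.* If this number is zero, take $W$ to be the identity. Otherwise, Proposition 1 gives (4) with $c=1-1/G$, and $G>1$. Take $\varepsilon=1/2$ and $r=\lceil5G\rceil$. Then $\lambda=1-1/(2G)$ and $2\lambda^r\le2e^{-5/2}<1/6$.

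Since $L\le5\tau^2/\beta$ and $5^G\ge2G$, the right side of (9) is at least
$$\frac{\beta N}{2G}\Big(\frac\beta{5\tau^2}\Big)^{5G}\ge\Big(\frac\beta{5\tau^2}\Big)^{6G}N.$$
Apply Theorem 1, and then part 3 of Proposition 1 with $h=1/6$. ∎

**Corollary 2 (A sequence of thresholds).** *Let $r$ be a positive integer and assume (4) with $c<2^{-1/r}$. Then some $\Psi_w$ corrects $\lfloor a\beta^rN\rfloor$ outliers, where $a>0$ depends only on $c,r,\tau$. Its gain against that many outliers is bounded in terms of $c$ and $r$.*

*Proof.* Choose $\varepsilon=\varepsilon(c,r)$ so small that $\lambda^r/(1-\varepsilon)<1/2$. Use $L\le2\tau^2/(\varepsilon^2\beta)$ in (9), and apply Theorem 1 and Proposition 1. ∎

**Remark 1 (Bounded noise).** Suppose that an estimator only guarantees (2) with $\varphi(E)$ replaced by the larger quantity $N\max_t\|e_t\|$. In the proof of part 1 of Proposition 1, let $I$ index the $2d$ largest columns of $V$. Each of these then has norm at least $\varphi(V)/(GN)$, so $\rho_d(X)\le1-\beta/G$. For $d\ge2$, Theorem 1 therefore applies with $\lfloor d/2\rfloor$ in place of $d$.

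**Remark 2 (Computing the weights).** For fixed $h$, the condition $\rho_k(XW)\le h$ is a family of inequalities linear in $w$. For $m=1$, each inequality is also linear in $\Lambda$ on every cell cut out by the hyperplanes $\Lambda x_t=0$. It is thus enough to impose them on at most $\binom N{n-1}$ directions, as in [20]. The resulting linear program has polynomial size for fixed $n$, but not when $n$ grows.

With a smaller fraction of outliers, the weights can be taken in $\{0,1\}$ and learned from failures. Call $F$ a *successful attack on $R$* if it has at most $k$ nonzero columns and $\Psi(Y_R,X_R)\ne\{A^o\}$ for $E=0$.

**Proposition 2 (A bounded number of failures).** *Assume (4) and take $\varepsilon=1/2$ in (7). Choose an integer $r$ with $\lambda^r<1-c$, and let $J=L^r$ and $k\le d/J$. Start from $R=\mathbb I$, and after each successful attack remove its support from $R$. Then fewer than $J$ attacks can succeed.*

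*Proof.* Suppose that $J$ attacks succeed. Let $R^i$ be the set in use at the $i$th one, and $S^i$ the part of its support lying in $R^i$. The sets $S^i$ are disjoint and have total size at most $d$.

Success gives a matrix $V^i=\Lambda^iX$, normalized by $\varphi(V^i)=1$, with
$$\varphi(V^i_{S^i})\ge\varphi(V^i_{R^i\setminus S^i})\ge1-c.$$
Disjointness gives $\mathbb E\varphi(\sum_i\sigma_iV^i)\ge(1-c)J$. Lemma 1 bounds the same expectation by $\lambda^rJ$, a contradiction. ∎

### C. Optimality of the exponents

In this subsection $m=1$. A *separable convex estimator* minimizes $\sum_t\ell_t(y_t-Ax_t)$, where the convex functions $\ell_t:\mathbb R\to\mathbb R$ may depend on $X$ in any way. This covers weighted LAD and the weighted Huber and dead-zone losses.

Let $\zeta\ne0$ be an integrable random variable on an atomless probability space, with tail $Q(s)=\Pr(|\zeta|>s)$. Its concentration ratio is
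$$\Gamma_\zeta(\alpha)=\frac{\int_0^\infty\min(Q(s),\alpha)\,ds}{\mathbb E|\zeta|}=\frac{\min_{s\ge0}\{\alpha s+\mathbb E(|\zeta|-s)_+\}}{\mathbb E|\zeta|}. \tag{13}$$
This is the largest share of $\mathbb E|\zeta|$ carried by an event of probability $\alpha$. It is attained on an event where $|\zeta|$ takes its largest values. For symmetric $\zeta$, let $\bar\Gamma_\zeta(\alpha)$ be the supremum of $\Gamma_\eta(\alpha)$ over all nontrivial finite linear combinations $\eta$ of independent copies of $\zeta$.

**Lemma 2 (Sampling).** *Let $x\in\mathbb R^n$ have independent entries distributed as a symmetric $\zeta$. Let $\mathcal E$ be an event of probability at least $1-\delta$, where $\bar\Gamma_\zeta(\delta)<1$. Let the columns of $X$ be independent copies of $x\mathbf 1_{\mathcal E}$. Almost surely, $X$ has rank $n$ for large $N$ and*
$$\limsup_{N\to\infty}\rho_{2\beta N}(X)\le\frac{\bar\Gamma_\zeta(2\beta)}{1-\bar\Gamma_\zeta(\delta)}.$$

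*Proof.* For $\theta\in\mathbb R^n$, put
$$a_N(\theta)=\frac1N\max_{|I|\le2\beta N}\sum_{t\in I}|\theta^\top x_t|,\qquad b_N(\theta)=\frac1N\sum_t|\theta^\top x_t|.$$
For each $s\ge0$ we have $a_N(\theta)\le2\beta s+N^{-1}\sum_t(|\theta^\top x_t|-s)_+$. The law of large numbers and (13) give
$$\limsup a_N(\theta)\le\bar\Gamma_\zeta(2\beta)\,\mathbb E|\theta^\top x|,\qquad\lim b_N(\theta)\ge(1-\bar\Gamma_\zeta(\delta))\,\mathbb E|\theta^\top x|.$$
Both functions are Lipschitz with constant $N^{-1}\sum_t\|x_t\|_2$, which is almost surely bounded. Hence the bounds hold uniformly on the unit sphere, where $\mathbb E|\theta^\top x|$ has a positive minimum. ∎

**Lemma 3 (A design that defeats every separable convex loss).** *Let $\zeta$ be symmetric, with $\bar\Gamma_\zeta(\delta)\to0$ as $\delta\to0$. Assume that $\bar\Gamma_\zeta(2\beta)<c$ and $\Gamma_\zeta(\alpha)>1/2$. For all large $n$, and then all large $N$, there is an $X$ of rank $n$ with $\rho_{2\beta N}(X)\le c$ on which no separable convex estimator corrects $2\alpha N$ outliers.*

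*Proof.* Mark each entry of $x$ when it falls in its own extremal event of probability $\alpha$. Marked entries are then at least as large in absolute value as unmarked ones. Let $\mathcal E$ be the event
$$\sum_{j\text{ marked}}|x_j|\ge\sum_{j\text{ unmarked}}|x_j|. \tag{14}$$
Since $\Gamma_\zeta(\alpha)>1/2$, its probability tends to $1$ as $n\to\infty$. For large $n$ and $N$, Lemma 2 gives a matrix $X=(x_{jt})$ with $\rho_{2\beta N}(X)\le c$. By the law of large numbers, we may also assume that in each row $j$ the set $S_j$ of marked positions has size at most $2\alpha N$.

Suppose that some separable convex estimator corrects that many outliers. We may assume that $\ell_t(0)=0$. Take $A^o=0$, with $y_t=\pm x_{jt}$ on $S_j$ and $y_t=0$ elsewhere. The cost at $0$ must be strictly smaller than the cost at $\pm$ the $j$th coordinate vector:
$$\sum_{t\in S_j}\ell_t(\pm x_{jt})<\sum_{t\notin S_j}\ell_t(\mp x_{jt}).$$
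Put $\bar\ell_t(s)=\ell_t(s)+\ell_t(-s)$. Adding over both signs and all rows gives
$$\sum_t\sum_{j:\,t\in S_j}\bar\ell_t(x_{jt})<\sum_t\sum_{j:\,t\notin S_j}\bar\ell_t(x_{jt}).$$
By convexity, $\bar\ell_t(s)/|s|$ is nonnegative and nondecreasing in $|s|$. Every column satisfies (14), and its marked entries are its largest. So for each $t$ the inner sum on the left is at least the inner sum on the right, a contradiction. ∎

We also need some standard facts on stable laws [21]. For $1<p<2$, let $g$ have characteristic function $e^{-|\omega|^p}$, and write $\Gamma_p=\Gamma_g$. A combination $\sum_j\theta_jg_j$ of independent copies is distributed as $\|\theta\|_pg$, so $\bar\Gamma_g=\Gamma_p$. The density of $g$ is at most $1/\pi$, and its tail satisfies
$$K_1\min(1,s^{-p})\le Q(s)\le K_2\min(1,s^{-p}). \tag{15}$$
The positive constants $K_1,K_2$ can be chosen independently of $p$ when $p\le3/2$.

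Put $p'=p/(p-1)$. There are absolute constants $a_1,a_2>0$ such that, for $p\le3/2$ and $\alpha\le1/2$,
$$a_1\min\Big\{1,\frac{\ln(1/\alpha)}{p'}\Big\}\le1-\Gamma_p(\alpha)\le a_2\frac{\ln(1/\alpha)}{p'}. \tag{16}$$
To see this, write $1-\Gamma_p(\alpha)=\int(Q-\alpha)_+/\int Q$. By (15), the denominator is of order $p'$, and the numerator is at most $1+K_2\ln(K_2/\alpha)$. The density bound shows that the numerator is at least a positive constant. When $2\alpha<K_1$, it is also at least
$$\frac{K_1}2\int_1^{(K_1/2\alpha)^{1/p}}s^{-p}\,ds=\frac{K_1}{2(p-1)}\Big(1-(2\alpha/K_1)^{1/p'}\Big).$$
These estimates give (16).

**Theorem 2 (Converse).** *Let $m=1$. In both statements, $n$ is sufficiently large, and $N$ is sufficiently large given $n$.*

1. *Let $r\ge2$ be an integer and $2^{-1/(r-1)}<c<1$. There is $C=C(c,r)$ such that, for all small $\beta$, some $X$ satisfies $\rho_{2\beta N}(X)\le c$ while no separable convex estimator corrects $C\beta^rN$ outliers.*
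2. *There are absolute constants $a,G_0>0$ with the following property. For $\beta\le1/4$ and $G\ge G_0$, some $X$ admits an estimator with gain $G$ against $\beta N$ outliers, while no separable convex estimator corrects $\beta^{aG}N$ outliers.*

*Proof.* 1) Choose $c_0<c$ with $c_0^{r-1}>1/2$. Then choose $\delta_0\in(0,1)$ and $\nu>0$ such that
$$\frac{c_0}{1-\delta_0}<c,\qquad\frac{c_0^{r-1}}{1+\sqrt{2/\nu}}>\frac12.$$
Put $M=\lfloor\delta_0/(2\beta)\rfloor$, with $\beta$ so small that $M\ge8$. Since $c_0>1/2$, we have $c_0^2M\ge2$. Define
$$\zeta=\sum_{i\in\mathbb Z}(c_0M)^i(P_i-P_i'),$$
where $P_i,P_i'$ are independent Poisson variables of mean $\nu M^{-i}/2$. The terms with $i\le0$ have total variance $\nu\sum_{i\le0}(c_0^2M)^i\le2\nu$. The term with index $i\ge1$ has mean absolute value at most $\nu c_0^i$. So the series converges, and
$$\mathbb E|\zeta|\le\sqrt{2\nu}+\frac{\nu c_0}{1-c_0}\le\frac{\nu c_0}{1-c_0}\Big(1+\sqrt{2/\nu}\Big). \tag{17}$$

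*All linear combinations are spread out.* Shifting the index $i$ shows that the sum of $M$ independent copies of $\zeta$ is distributed as $c_0M\zeta$. Every linear combination $\eta$ of independent copies of $\zeta$ inherits this property.

Let $\Omega$ be an event of probability $\delta$, and take $M^j$ independent copies $(\eta_l,\Omega_l)$ of $(\eta,\Omega)$. By symmetry,
$$(c_0M)^j\,\mathbb E|\eta|=\mathbb E\Big|\sum_l\sigma_l\eta_l\Big|\ge\mathbb E\max_l|\eta_l|\ge M^j(1-M^j\delta)\,\mathbb E\big[|\eta|\mathbf 1_\Omega\big].$$
The last step keeps only the first $l$ for which $\Omega_l$ occurs. Hence
$$\bar\Gamma_\zeta(\delta)\le\frac{c_0^j}{1-M^j\delta}\qquad\text{whenever }M^j\delta<1.$$
Taking $j=1$ gives $\bar\Gamma_\zeta(2\beta)<c$. Taking $j$ large gives $\bar\Gamma_\zeta(\delta)\to0$ as $\delta\to0$.

*The variable $\zeta$ itself is concentrated.* The Poisson variables with $i\ge r$ have total mean at most $\alpha=2\nu M^{-r}$. Let $\Omega$ be the event that their sum is $1$, so that $\Pr(\Omega)\le\alpha$. The terms with $i<r$ are independent of these variables and centered. Jensen's inequality gives
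$$\mathbb E\big[|\zeta|\mathbf 1_\Omega\big]\ge e^{-\alpha}\sum_{i\ge r}\nu M^{-i}(c_0M)^i=e^{-\alpha}\frac{\nu c_0^r}{1-c_0}.$$
With (17), this shows that $\Gamma_\zeta(\alpha)>1/2$ for small $\beta$. Since $2\alpha\le C(c,r)\beta^r$, Lemma 3 proves the claim.

2) Define $p$ by $p'=\frac13a_1G\ln(1/(2\beta))$, and put $\alpha=\exp(-p'/(3a_2))$. If $G_0$ is large enough, then $p\le3/2$ and $\alpha\le1/2$, and (16) gives
$$\Gamma_p(2\beta)\le1-3/G,\qquad\Gamma_p(\alpha)\ge2/3.$$
Apply Lemma 3 with $\zeta=g$ and $c=1-2/G$. Part 2 of Proposition 1 provides an estimator with gain $G$. Finally, $2\beta\le\sqrt\beta$ gives $\alpha\le\beta^{a_1G/(18a_2)}$. Hence $2\alpha\le\beta^{aG}$ for $a=a_1/(36a_2)$ and $G_0$ large. ∎

Corollary 2 and Theorem 2 determine the worst-case fraction for one output, as $\beta\to0$ and for long records:

| Bound $c$ on $\rho_{2\beta N}(X)$ | Fraction guaranteed by the best separable convex estimator |
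|---|---|
| $c<1/2$ | at least $2\beta$, by [1] |
| $1/2<c<2^{-1/2}$ | $\Theta(\beta^2)$ |
| $2^{-1/2}<c<2^{-1/3}$ | $\Theta(\beta^3)$ |
| $2^{-1/(r-1)}<c<2^{-1/r}$ | $\Theta(\beta^r)$ |

We do not determine the order at the endpoints $c=2^{-1/r}$.

## V. Discussion of a computable special case

We return to an arbitrary output norm. The computable bound of [1] is built from the $N$ linear programs
$$\xi_t=\min\{\|\gamma\|_\infty:\ x_t=X_{\mathbb I\setminus\{t\}}\gamma\}.$$
A matrix of rank $n$ is *self-decomposable* when all of them are feasible. One then puts $\xi(X)=\max_t\xi_t$ and $T(\xi)=(1+1/\xi)/2$. The proof of [1, Theorem 2] shows that, for every output norm,
$$\rho_k(X)\le\frac{k}{2T(\xi(X))}. \tag{18}$$
By linear programming duality,
$$\mu_t:=\max_{\theta\ne0}\frac{|\theta^\top x_t|}{\|X^\top\theta\|_1}=\frac{\xi_t}{1+\xi_t},\qquad T(\xi(X))=\frac1{2\max_t\mu_t}. \tag{19}$$

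Consider the following polynomial-time procedure. Compute the numbers $\xi_t$, discard the $d$ samples where they are largest, and apply $\Psi$ to the remaining set $R$.

The general bound $\sum_t\mu_t\le n$ (see [19]) certifies a number of outliers of order $N/n$ for this procedure. Hypothesis (4) improves the exponent of $n$, through the next lemma.

**Lemma 4.** *Let $1<p<2$ and assume (4) with $c<\Gamma_p(2\beta)$. There is $K=K(\beta,c,p)$ such that every finite family $v^i\in\mathbb R^N$ in the row space of $X$ satisfies*
$$\sum_t\Big(\sum_i|v^i_t|^p\Big)^{1/p}\le K\Big(\sum_i\|v^i\|_1^p\Big)^{1/p}.$$

*Proof.* Taking $\Lambda$ of rank one in (3) shows that $\|u_I\|_1\le c\|u\|_1$ for all $u$ in the row space and all $|I|\le2d$. Put $b_i=\|v^i\|_1$ and normalize so that $\sum_ib_i^p=1$. Let
$$s_t=\Big(\sum_i|v^i_t|^p\Big)^{1/p},\qquad u=\sum_ig_iv^i,$$
with $g_i$ independent copies of $g$. Then $u_t$ is distributed as $s_tg$.

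Choose $\beta_1<2\beta$ with $\Gamma_p(\beta_1)>c$, and choose $z$ with $\Pr(|g|>z)=\beta_1$. For a large enough constant $B\ge1$, the function
$$\psi(x)=\min\{|x|,\,B(|x|-z)_+\}-c|x|$$
has mean $\delta=\mathbb E\psi(g)>0$. Define
$$H=\sum_{t:\,s_t>0}s_t\,\psi(u_t/s_t).$$
Then $\mathbb EH=\delta\sum_ts_t$. As a function of $u$, $H$ is $(B+1)$-Lipschitz for the $\ell_1$ norm.

The set $I=\{t:|u_t|>zs_t\}$ has expected size at most $\beta_1N$. By Markov's inequality, $|I|\le2d$ with probability at least $1-\beta_1/(2\beta)$. On that event, $H\le\|u_I\|_1-c\|u\|_1\le0$. Therefore
$$\mathbb E|H-\mathbb EH|\ge\Big(1-\frac{\beta_1}{2\beta}\Big)\delta\sum_ts_t. \tag{20}$$

It remains to bound the left side by a constant. Define $H'$ like $H$, with $g_i$ replaced by $g_i'=g_i\mathbf 1_{\{b_i|g_i|\le1\}}$. By (15),
$$\mathbb E|H-H'|\le(B+1)\sum_ib_i\,\mathbb E|g_i-g_i'|\le(B+1)K_2\,\frac p{p-1}.$$
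The Efron–Stein inequality and (15) give
$$\operatorname{Var}H'\le(B+1)^2\sum_ib_i^2\,\mathbb E(g_i')^2\le(B+1)^2K_2\,\frac2{2-p}.$$
Since $\mathbb E|H-\mathbb EH|\le2\mathbb E|H-H'|+\sqrt{\operatorname{Var}H'}$, the lemma follows from (20). ∎

**Theorem 3 (The certified number of outliers).** *Let $1<p<2$ and $0<\beta<1/2$. The positive constants $a,C$ below depend only on $\beta,c,p$.*

1. *Assume (4) with $c<\Gamma_p(2\beta)$. Then the matrix $X_R$ produced by the procedure is self-decomposable, and*
$$T(\xi(X_R))\ge a\,N\,n^{-1/p}.$$
*The resulting estimator has gain $4/(1-c)$ against $\frac a2Nn^{-1/p}$ outliers.*
2. *Let $m=1$ and $\Gamma_p(2\beta)<c<1$. For all large $n$, and then all large $N$, some $X$ of rank $n$ satisfies $\rho_{2\beta N}(X)\le c$ and*
$$T(\xi(XW))\le C\,N\,n^{-1/p}$$
*for all nonnegative weights that make $XW$ self-decomposable.*

*Proof.* 1) A change of basis in $\mathbb R^n$ alters neither the row space nor the numbers $\mu_t$. We may therefore assume that the ellipsoid of least volume containing
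$$\mathcal B=\{\theta:\|X^\top\theta\|_1\le1\}$$
is the Euclidean unit ball. By John's theorem [22], there are $\theta_i\in\mathcal B$ and $\kappa_i>0$ such that $\sum_i\kappa_i\theta_i\theta_i^\top$ is the identity and $\sum_i\kappa_i=n$. Hence
$$\mu_t^2\le\|x_t\|_2^2=\sum_i\kappa_i(\theta_i^\top x_t)^2\le\mu_t^{2-p}\sum_i\kappa_i|\theta_i^\top x_t|^p.$$
Applying Lemma 4 to $v^i=\kappa_i^{1/p}X^\top\theta_i$ gives
$$\sum_t\mu_t\le Kn^{1/p}.$$

Every retained sample thus has $\mu_t\le Kn^{1/p}/d$. By (5), replacing $X$ by $X_R$ increases $\mu_t$ by at most a factor $1/(1-c)$. By (6), the new values are at most $c<1$, so $X_R$ is self-decomposable. Now (19) gives the bound with $a=(1-c)\beta/(2K)$. The gain follows from (18) and part 3 of Proposition 1, with $h=1/4$.

2) Choose $\delta>0$ with $\Gamma_p(2\beta)/(1-\Gamma_p(\delta))<c$. Let $x$ have independent entries distributed as $g$, and let
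$$\mathcal E=\{\|x\|_\infty\ge bn^{1/p},\ \|x\|_1\le n/b\}.$$
By (15) and Markov's inequality, there is a constant $b>0$ such that $\Pr(\mathcal E)\ge1-\delta$ for all large $n$. Lemma 2 then gives $X$ with $\rho_{2\beta N}(X)\le c$. By symmetry and the law of large numbers, we may assume that each row contains the largest entry, in absolute value, of at most $2N/n$ nonzero columns.

Fix weights such that $XW$ is self-decomposable. Put $\mu=1/(2T(\xi(XW)))$, and let $\omega>0$ be the total weight of the nonzero columns. Testing (19) on coordinate vectors gives
$$w_t|x_{jt}|\le\mu\sum_sw_s|x_{js}|\qquad\text{for all }j,t.$$
Sum over the nonzero columns $t$, each time taking for $j$ the row of the largest entry. This yields
$$bn^{1/p}\omega\le\mu\,\frac{2N}n\sum_sw_s\|x_s\|_1\le\frac{2\mu N\omega}b.$$
Hence $T(\xi(XW))\le b^{-2}Nn^{-1/p}$. ∎

**Remark 3.** By (16), $\Gamma_p(2\beta)\to1$ as $p\to1$, so part 1 applies to every $c<1$ for some $p>1$. In particular, suppose that some estimator has gain $G$ against $d=\beta N$ outliers, with $\beta\le1/4$. Then the polynomial-time procedure has gain $4G$ against $\Omega(N/n^{1-\gamma})$ outliers. Here $\gamma=1/p'$ is of order $1/(G\ln(1/\beta))$, and the implied constant depends on $\beta$ and $G$.

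## VI. Conclusions

Whenever a regressor matrix allows some estimator a bounded gain against a constant fraction of outliers, a weighted sum-of-norms estimator achieves a comparable gain against a smaller constant fraction. For one output, that fraction is $\beta^{\Theta(G)}$ in the worst case, for $\beta\le1/4$ and large $G$. As $\beta\to0$, its exponent increases by one each time the concentration ratio crosses a value $2^{-1/r}$. No other separable convex loss improves on these orders.

The main question left open is computational. The weights which achieve a constant fraction are obtained here by a minimax argument, or from successful attacks. Our polynomial-time procedure guarantees only a fraction of order $n^{-1/p}$. Theorem 3 shows that improving this exponent requires a certificate other than $T(\xi(\cdot))$.
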